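# Beyond the Square-Root Law: Routing for the Synthesis Step of Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation (SAGE) routes a prompt to a panel of $k$ simulated individuals and synthesizes an answer from their views. Existing routing guarantees concern the panel's own responses. We ask whether the panel can also tell how the population would receive an answer that has not yet been written. We assume that rewards are inner products of unit vectors, in arbitrary dimension, and that the router knows the preference vectors.

A random panel can misjudge support by order $\sqrt k$ seats. We give a polynomial-time router that does polynomially better. With slack $\gamma$ in reward, its expected maximum error over all responses and approval thresholds is $O(\gamma^{-2}k^{1/2-\gamma/25}\sqrt{\log k})$. The saving in the exponent is optimal up to a factor $O(\log(1/\gamma))$ among bounds whose prefactor is polynomial in $1/\gamma$ and $\log k$. With arbitrary dependence of the prefactor on $\gamma$, the saving is at most $O(\sqrt\gamma\log(1/\gamma))$ for small $\gamma$.

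For Bradley–Terry win rates among polynomially many responses, we find a sharp transition in the inverse temperature $\lambda$. The same router has polylogarithmic error for $\lambda\le\pi/2$. For every larger $\lambda$, polynomial error is unavoidable in the worst case, and the optimal exponent is $1/2-\Theta(1/\lambda)$ as $\lambda\to\infty$.

## 1 Introduction

Kraiczy et al. [1] give social choice foundations for **simulation-augmented generation**. A model receives a contentious prompt, consults a few simulated members of a population, and writes an answer informed by what they say. For example, asked whether a city should close its center to cars, it might hear from a shopkeeper, a cyclist and a commuter, and then draft a compromise that none of them proposed.

The analysis in [1] covers *routing*, the choice of the $k$ simulations, and leaves synthesis open. Synthesis places a new demand on the router. The model will use the panel to decide which draft has broad support, or to report how many people would accept a position. The panel must therefore reflect the population's opinion of responses that did not exist when it was chosen.

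Proportional clustering does not ensure this. We show that the router of [1] can return a panel in which nobody supports a response that almost everyone in the population supports. Random sampling avoids this failure, but it obeys the square-root law of polling. In a fixed dimension $d$, geometric discrepancy theory improves the error from $\sqrt k$ seats to $k^{1/2-1/(2d)}$ [2, 3]. That saving is only a constant factor once $d\ge\log k$, as is typical for language-model embeddings. This leads to our question: *in unrestricted dimension, how much better than a random sample can a routed panel be?*

### 1.1 Overview of Approach

**Formalizing representation.** We keep the factorized rewards of [1] and study two standard models of feedback. Under *approval*, an individual supports a response if its reward reaches a threshold. If $\ell/k$ of the population gives some response reward at least $t$, then nearly $\ell$ panelists should give it reward at least $t-\gamma$. Under *Bradley–Terry comparisons*, the panel should reproduce the population's win rate for every pair of responses.

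**Efficiently guaranteeing representation.** Our router draws a stratified sample and halves it repeatedly while balancing the moments of the preference vectors. A feedback function is then split into a polynomial, whose error is controlled by the balanced moments, and a small remainder, which incurs ordinary sampling error.

### 1.2 Our Contributions

1. **A dimension-free improvement over sampling.** For every fixed slack $\gamma\in(0,1]$, the expected approval error is $O(k^{1/2-\gamma/25}\sqrt{\log k})$, uniformly over all responses (Theorem 1). The router also selects everyone with equal probability and satisfies an approximate form of reward PJR+.

2. **Limits on all routers.** A saving linear in $\gamma$ is nearly optimal for bounds with a polynomial prefactor (Proposition 4). For small fixed $\gamma$ and growing $k$, the saving is at most $O(\sqrt\gamma\log(1/\gamma))$. A corresponding bound holds for any short summary of the population (Theorem 2).

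3. **A phase transition for pairwise comparisons.** With polynomially many responses, polylogarithmic error can be guaranteed exactly when $\lambda\le\pi/2$. For large $\lambda$, we determine the saving in the exponent up to a constant factor (Theorem 3).

### 1.3 Related Work

**Social choice.** The routing guarantees of [1] build on proportional clustering [4, 5, 6]. We borrow from Ebadian and Micha [7] the idea of selecting one panelist from each greedily formed cell. Kehne [8] studies how many sampled voters are needed to find a proportional committee. Ge et al. [9] use moments of a population of linear voters for elicitation and aggregation.

**Discrepancy and coresets.** Karnin and Liberty [10] balance tensor powers to obtain coresets for analytic functions of inner products; see also [11]. Their argument works within the radius of convergence, and our case $\lambda<\pi/2$ is a variant of it. Our results for win rates show that this radius is a real barrier and quantify what is possible beyond it.

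The router combines the paired halving of kernel thinning [12], the Gram–Schmidt walk [13], and the augmented vectors of Harshaw et al. [14]. Embedding polynomial approximations of sigmoids in a kernel space is an idea of Shalev-Shwartz et al. [15]. Alon et al. [16] obtain optimal dimension-free weak nets for halfspaces with slack. Such nets must come close to every heavy halfspace but need not reproduce its mass. We know of no earlier bound on panel error whose exponent improves linearly with the slack.

**Communication complexity.** The closest precursor of Theorem 2 is by Adibelli and Tomon [17, Section 6]. Following Goh and Hatami, who in turn build on [18], they use totally real number fields to construct Boolean matrices of bounded randomized communication cost and nearly maximal factorization norm. The qualitative conclusion that the exponent tends to $1/2$ as $\gamma\to0$ should be credited to that work. Theorem 2 gives a rate polynomial in $\gamma$, using complete residue systems with bounded conjugates.

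Its proof also borrows the short inner-product certificates of [19, 20], the squaring step of [21], and the reconstruction argument of [22]. The lower bound in Theorem 3 uses the spectrum of a kernel on the hypercube, in the spirit of [23].

## 2 Routing for Synthesis

### 2.1 Representation of Unwritten Responses

Fix a prompt and a population $\mathcal N$ of $n$ individuals.

**Assumption 1 (Factorized rewards [1]).** Each individual $i$ has a unit vector $v_i\in\mathbb R^d$, known to the router. Each response $o$ has a unit embedding $\psi(o)$, and $r_i(o)=\langle v_i,\psi(o)\rangle$.

A *panel* is a set $R\subseteq\mathcal N$ of size $k\ge2$. We assume that $k$ divides $n$. Otherwise one can make $k$ copies of everyone, in which case a person may hold several seats. We regard every unit vector as a possible response.

**Definition 1.** For $\gamma\in(0,1]$, the *approval deficit* of $R$ is
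$$
\operatorname{def}_\gamma(R)=\sup_{\|c\|=1,\ t\in\mathbb R}\Big[\frac kn\,\big|\{i\in\mathcal N:\langle v_i,c\rangle\ge t\}\big|-\big|\{i\in R:\langle v_i,c\rangle\ge t-\gamma\}\big|\Big].
$$

Standard margin bounds give expected deficit $O(\sqrt k/\gamma)$ for $k$ independent uniform draws. For a population split evenly between two antipodal vectors, such draws have expected deficit $\Omega(\sqrt k)$.

The router of [1] runs the spatial expanding approval rule (SEAR), with the preference vectors as both voters and candidates. It can do much worse.

**Proposition 1.** For every $n>k(k+1)$, there is a population on which SEAR returns a panel with $\operatorname{def}_\gamma(R)>k-1$ for all $\gamma<2/5$.

A small deficit allows the model to choose its answer by consulting the panel alone.

**Proposition 2 (Routing and Synthesis Commute).** Suppose $\operatorname{def}_\gamma(R)\le D$. Take any threshold $t$ and any set of drafts, possibly depending on $R$. Let $o$ be a draft that maximizes the number of panelists with reward at least $t-\gamma$. If some draft gives a fraction $p$ of the population reward at least $t$, then $o$ gives a fraction at least $p-2D/k$ reward at least $t-2\gamma$.

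### 2.2 The Router

Call a real random variable $X$ *$s$-subgaussian* if $\mathbb E e^{uX}\le e^{u^2s^2/2}$ for all real $u$. We use the following result.

**Gram–Schmidt walk [13].** Given vectors $y_1,\dots,y_M$ of norm at most 1, a randomized polynomial-time algorithm finds signs $\xi_j\in\{\pm1\}$ such that $\sum_j\xi_j\langle y_j,\theta\rangle$ is $\sqrt{40}\,\|\theta\|$-subgaussian for every fixed $\theta$.

We multiply all the signs by one further independent uniform sign, so that each is unbiased. Define
$$
\Phi(v)=\bigoplus_{j=1}^k\frac{v^{\otimes j}}j .
$$

> **Stratify–then–Balance**
>
> **Input:** vectors $(v_i)_{i\in\mathcal N}$, panel size $k$. **Output:** a panel $R$.
>
> 1. **Form cells.** Find the smallest ball that is centered at an unassigned individual and contains at least $n/k$ unassigned individuals. Assign exactly $n/k$ of them to a new cell. Repeat until there are $k$ cells.
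> 2. **Sample.** Let $J=\lceil\log_2k\rceil$. Form a list with $q=2^J$ independent uniform draws from each cell.
> 3. **Halve $J$ times.** Pair the remaining entries within each cell. Give the pair $(a,b)$ the vector $\frac13(\Phi(v_a)-\Phi(v_b),\,e_{ab})$, where the $e_{ab}$ are orthonormal, one for each pair. Run the Gram–Schmidt walk on all these vectors together. Keep $a$ if the sign of its pair is positive, and keep $b$ otherwise.
> 4. **Return** the surviving entry of each cell.

The procedure depends on neither $\gamma$ nor the feedback model. It also retains a guarantee of the kind studied in [1].

**Proposition 3.** Stratify–then–Balance uses polynomially many arithmetic operations and selects each individual with probability $k/n$.

Suppose each simulation's response is within angle $\alpha$ of its owner's vector. If a group $S$ with $|S|\ge\ell n/k$, $\ell\in[k]$, gives a common response reward at least $\cos\beta$, $\beta\in[0,\pi]$, then at least $\ell$ panel responses each receive reward at least $\cos(\min\{\pi,4\beta+\alpha\})$ from some member of $S$.

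## 3 Representation under Approval Feedback

### 3.1 Beating Random Sampling in Every Dimension

**Theorem 1 (Dimension-Free Routing).** There is an absolute constant $C$ such that, for every population in every dimension and every $\gamma\in(0,1]$, Stratify–then–Balance satisfies
$$
\mathbb E\operatorname{def}_\gamma(R)\le C\gamma^{-2}\,k^{1/2-\gamma/25}\sqrt{\log k}.
$$

For fixed $\gamma$, an error of $\varepsilon$ in population share thus needs only $\widetilde O(\varepsilon^{-2/(1+2\gamma/25)})$ simulations. Independent sampling needs $\Omega(\varepsilon^{-2})$.

The result tolerates predicted embeddings. If the router's vectors are within angle $\eta$ of the true ones, every reward changes by at most $\eta$. The same bound then holds with slack $\gamma+2\eta$.

### 3.2 Limits on All Routers

Our lower bounds for panels also hold if the $k$ panelists may carry arbitrary weights summing to $k$. The population size in these bounds can be any multiple of $2k$.

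**Proposition 4 (Small Slack).** Let $h=\lceil\log_2(2k)\rceil$ and $\gamma<1/h$. There is a population on which every panel has deficit at least $\sqrt k/(4h)$.

Consequently, suppose that for some constant $A$ a router guarantees expected deficit at most $A(\gamma^{-1}\log k)^A k^{1/2-g(\gamma)}$ for all $k$ and $\gamma$. Then $g(\gamma)=O(\gamma\log(1/\gamma))$ as $\gamma\to0$.

This leaves open whether a much better rate sets in when $k$ is very large compared with $1/\gamma$. The next theorem limits that possibility.

**Theorem 2 (Fixed Slack).** There are absolute constants $c_0,C,\gamma_0>0$ such that the following hold for $0<\gamma\le\gamma_0$, with $\delta=C\sqrt\gamma\log(1/\gamma)$.

(a) For every $k\ge2$, there is a population on which every panel has
$$\operatorname{def}_\gamma(R)\ge c_0\sqrt\gamma\,k^{1/2-\delta}.$$

(b) Suppose each population is encoded in $s\ge1$ bits. Suppose that for every $(c,t)$ a decoder returns a number in $[p(c,t)-\varepsilon,\ p(c,t-\gamma)+\varepsilon]$, where $p(c,t)$ is the population share with $\langle v_i,c\rangle\ge t$. Then $\varepsilon\ge c_0\sqrt\gamma\,s^{-1/2-\delta}$.

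Part (b) applies to any description of the population placed in the model's context window.

The obstacle in the proof is that individuals with reward in $[t-\gamma,t)$ help the router. We construct a population with no such individuals at the relevant thresholds. The gap comes from the fact that a nonzero algebraic integer cannot have all its conjugates small.

## 4 Representation under Bradley–Terry Feedback

At inverse temperature $\lambda>0$, individual $i$ prefers $o$ to $o'$ with probability
$$
P_i(o,o')=\frac1{1+e^{-\lambda(r_i(o)-r_i(o'))}}.
$$
Let $\mathcal O$ be a set of $m\ge2$ responses. It is fixed in advance but need not be known to the router. For example, it could contain all strings up to a given length. The *win-rate error* is
$$
\operatorname{err}_\lambda(R)=\max_{o,o'\in\mathcal O}\Big|\sum_{i\in R}P_i(o,o')-\frac kn\sum_{i\in\mathcal N}P_i(o,o')\Big|.
$$
There is no slack in this definition.

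**Theorem 3 (Phase Transition).**

(a) In every dimension, Stratify–then–Balance satisfies
$$
\mathbb E\operatorname{err}_\lambda(R)\le\sqrt{\log m}\cdot
\begin{cases}
O_\lambda(1),&\lambda<\pi/2,\\
O(\log^2k),&\lambda=\pi/2,\\
O\big(\lambda k^{1/2-1/(4\lambda)}\big),&\lambda>\pi/2.
\end{cases}
$$

(b) Fix $\lambda>\pi/2$. For all sufficiently large $k$, there is an instance with $d=O_\lambda(\log k)$ and $m=k^{O_\lambda(1)}$ on which every panel has error $\Omega_\lambda(k^{\kappa(\lambda)}/\sqrt{\log k})$, where
$$
\kappa(\lambda)=\frac1{\ln2}\max_{0\le a\le\pi/4}\Big[\ln(\sin a+\cos a)-\frac{\pi a}{2\lambda}\Big].
$$
Moreover, $\kappa(\lambda)>0$ and $\kappa(\lambda)\ge1/2-1.78/\lambda$.

For large $\lambda$, the best saving in the exponent therefore lies between $0.25/\lambda$ and $1.78/\lambda$. The transition occurs when the poles of $u\mapsto\tanh(\lambda u)$ enter the complex unit disk.

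## 5 Discussion

A router can choose a panel that judges unwritten answers polynomially better than a random sample, in any dimension. The size of the advantage is governed by how sharply feedback depends on reward.

**Limitations.** For fixed small $\gamma$, we have not determined the exact order of the saving in the exponent. It lies between $\gamma/25$ and $O(\sqrt\gamma\log(1/\gamma))$. The constants in Theorem 2 are very poor, and Theorem 1 does not establish an improvement at panel sizes such as $k=10$. All results assume factorized rewards.

**Future work.** The main open problems are to close this gap and to find the exact Bradley–Terry exponent above $\pi/2$. We also do not know whether Theorem 1 is compatible with exact reward PJR+ when the judging panel supplies the slate.

**Broader impacts.** Our lower bounds apply even to perfect simulations. A system that reports population percentages from a small panel should therefore report their uncertainty as well.

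## A Proofs Omitted from Section 2

**Proof of Proposition 1.** In SEAR, every voter starts with one unit of budget. A common reward threshold is lowered, and an unselected candidate is bought once its approvers hold $n/k$ units.

Take orthonormal vectors $e,e',e_1,e_2,\dots$. Place $k$ individuals at $e$, and give every other individual the vector
$$v_i=\tfrac12e+\tfrac25e'+\sqrt{0.59}\,e_i.$$
Two distinct individuals of the second kind have inner product $0.41$. At thresholds of at least $1/2$, a candidate of the second kind therefore has at most $k+1<n/k$ approvers and cannot be bought. At threshold $1/2$, everyone approves all the candidates at $e$. Hence SEAR selects exactly those $k$ candidates.

With $c=e'$ and $t=2/5$, the deficit is at least $k-k^2/n>k-1$. ∎

**Proof of Proposition 2.** By Definition 1 and the choice of $o$, at least $kp-D$ panelists have $r_i(o)\ge t-\gamma$.

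Let $S=\{i\in\mathcal N:r_i(o)<t-2\gamma\}$, which we may assume is nonempty. Apply Definition 1 to $-\psi(o)$ with threshold $\min_{i\in S}(-r_i(o))$. It shows that at least $k|S|/n-D$ panelists have $r_i(o)<t-\gamma$. The two sets of panelists are disjoint, so $|S|/n\le1-p+2D/k$. ∎

**Proof of Proposition 3.** Since $\|\Phi(v)\|^2\le\pi^2/6$, the vectors passed to the walk have norm at most 1. There are $O(k^2)$ of them. The walk needs only their Gram matrix, which is computed from $\langle\Phi(v),\Phi(v')\rangle=\sum_{j\le k}\langle v,v'\rangle^j/j^2$. Each entry survives each round with conditional probability $1/2$, so each cell's panelist is uniform in that cell.

Members of $S$ are pairwise within angle $2\beta$. Consider the first $\ell$ cells that meet $S$. When each was formed, at least $n/k$ members of $S$ were unassigned, so its angular radius is at most $2\beta$. Its panelist is therefore within angle $4\beta$ of a member of $S$. The panelist's response is within angle $4\beta+\alpha$ of that member. ∎

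### A.1 The Balancing Lemma

Let $\mathcal L_s$ be the list when $2^s$ entries remain in each cell, and write
$$A_s(F)=2^{-s}\sum_{a\in\mathcal L_s}F(v_a).$$
Thus $A_0(F)$ is the sum over the panel, and $\mathbb E A_J(F)=\frac kn\sum_{i\in\mathcal N}F(v_i)$. For a polynomial $g(u)=\sum_jg_ju^j$, put $\|g\|_*=(\sum_jj^2g_j^2)^{1/2}$.

**Lemma 1.** Condition on $\mathcal L_J$. Fix $\|c\|\le1$ and $F(v)=f(\langle v,c\rangle)$. Suppose $g$ has degree at most $k$ and $|f-g|\le\varepsilon$ on $[-1,1]$. Then $A_0(F)-A_J(F)$ is $O(\|g\|_*+\varepsilon\sqrt k)$-subgaussian.

*Proof.* The vector $\theta=\bigoplus_jjg_jc^{\otimes j}$ has norm at most $\|g\|_*$, and $g(\langle v,c\rangle)=g_0+\langle\Phi(v),\theta\rangle$. For each pair $(a,b)$ in $\mathcal L_s$, we can therefore write
$$F(v_a)-F(v_b)=\langle\Phi(v_a)-\Phi(v_b),\theta\rangle+\zeta_{ab},\qquad|\zeta_{ab}|\le2\varepsilon.$$
This is the inner product of the pair's vector with $3(\theta,\zeta)$. There are $k2^{s-1}$ pairs, so $\|(\theta,\zeta)\|^2\le\|g\|_*^2+2^{s+1}\varepsilon^2k$.

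The increment in this round is
$$A_{s-1}(F)-A_s(F)=2^{-s}\sum_{(a,b)}\xi_{ab}\big(F(v_a)-F(v_b)\big).$$
Given all earlier rounds, it is subgaussian with squared parameter $O(4^{-s}\|g\|_*^2+2^{-s}\varepsilon^2k)$. Squared parameters add by successive conditioning. Summing over $s\ge1$ proves the lemma. ∎

We also use the standard fact that the maximum absolute value of $M$ variables, each $s$-subgaussian, has expectation $O(s\sqrt{\log(2M)})$.

**Lemma 2.** If $g$ has degree at most $M$, then $\|g\|_*\le4e^M\max_{[-1,1]}|g|$.

*Proof.* Normalize the maximum to 1. The ellipse with foci $\pm1$ and semiaxes $\sqrt2$ and $1$ contains the unit disk. By Bernstein's growth inequality, $|g|\le(1+\sqrt2)^M$ inside it. Parseval's identity on the unit circle gives $\|g\|_*\le M(1+\sqrt2)^M\le4e^M$. ∎

## B Proofs Omitted from Section 3

### B.1 Proof of Theorem 1

Put $h=\gamma/8$. Only thresholds $t\in[-1+\gamma,1]$ can contribute a positive deficit.

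**Step 1: Sampling.** Let $\rho$ equal 0 on $(-\infty,-h]$, equal 1 on $[0,\infty)$, and be linear in between. Set $F_{c,t}(v)=\rho(\langle v,c\rangle-t)$ and
$$E_1=\sup_{\|c\|=1,\ |t|\le1}\big[\mathbb EA_J(F_{c,t})-A_J(F_{c,t})\big].$$
This is nonnegative, as $t=-1$ shows. The $kq$ entries of $\mathcal L_J$ are independent. Symmetrization and contraction, with independent uniform signs $\epsilon_a$, give
$$
\mathbb EE_1\le\frac2{qh}\Big(\mathbb E\Big\|\sum_a\epsilon_av_a\Big\|+\mathbb E\Big|\sum_a\epsilon_a\Big|\Big)\le\frac4h\sqrt{k/q}\le\frac4h .
$$

**Step 2: Finitely many responses.** Condition on $\mathcal L_J$. We use the perceptron covering argument (cf. [24]).

Given a unit vector $c$, start from $w=0$. While some entry $a$ has $|\langle c-w,v_a\rangle|>h/2$, add $\pm(h/2)v_a$ to $w$, using the sign of that inner product. Each update reduces $\|c-w\|^2$ by more than $h^2/4$. So there are at most $4/h^2$ updates, and at most $(2kq+1)^{4/h^2}$ possible final vectors.

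For each final vector that occurs, keep one unit vector that produces it. The resulting set $\mathcal C$ has $\log|\mathcal C|=O(\gamma^{-2}\log k)$. Every unit $c$ has some $c'\in\mathcal C$ with $|\langle c-c',v_a\rangle|\le h$ for all $a\in\mathcal L_J$.

**Step 3: A polynomial step function.** Let $b=2h$ and $M=\lfloor(\ln k)/10\rfloor$. With $T_M$ the Chebyshev polynomial, set
$$
Q(x)=T_M\Big(1+\frac{b^2-x^2}2\Big)^2,\qquad I=\int_{-2}^2Q,\qquad P(u)=\frac1I\int_{-2}^uQ .
$$
For $b\le|x|\le2$, the argument of $T_M$ lies in $[-1,1]$, so $Q(x)\le1$. For $|x|\le b/2$, the argument is at least $1+3b^2/8\ge\cosh(0.8b)$, so $Q(x)\ge e^{1.6bM}/4$. Hence $I\ge be^{1.6bM}/4$.

The polynomial $P$ has degree $4M+1\le k$ and maps $[-2,2]$ into $[0,1]$. It is within
$$\varepsilon:=2/I=O(\gamma^{-1}k^{-\gamma/25})$$
of 0 on $[-2,-b]$, and within $\varepsilon$ of 1 on $[b,2]$.

For $\tau\in h\mathbb Z\cap[-1,1]$, define $f_\tau(u)$ to be 0 for $u\le\tau-2h$, 1 for $u\ge\tau+2h$, and $P(u-\tau)$ in between. On $[-1,1]$, it is within $\varepsilon$ of $g_\tau(u)=P(u-\tau)$. Lemma 2 gives $\|g_\tau\|_*=O(k^{2/5})$.

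Let $E_2$ be the maximum of $|A_0(F)-A_J(F)|$ over $F=f_\tau(\langle\cdot,c'\rangle)$, for these $\tau$ and all $c'\in\mathcal C$. By Lemma 1,
$$
\mathbb EE_2=O\big((k^{2/5}+\varepsilon\sqrt k)\,\gamma^{-1}\sqrt{\log k}\big)=O\big(\gamma^{-2}k^{1/2-\gamma/25}\sqrt{\log k}\big).
$$

**Step 4: Conclusion.** Given $(c,t)$, choose $c'$ as in Step 2 and $\tau\in h\mathbb Z\cap(t-5h,t-4h]$. Then $\tau\in[-1,1]$, and every entry $a$ of $\mathcal L_J$ satisfies
$$F_{c,t}(v_a)\le f_\tau(\langle v_a,c'\rangle)\le\mathbf 1[\langle v_a,c\rangle\ge t-\gamma].$$
For the first inequality, $F_{c,t}(v_a)>0$ implies $\langle v_a,c'\rangle>t-2h\ge\tau+2h$. For the second, a positive middle term implies $\langle v_a,c\rangle>\tau-3h>t-8h$.

Since $F_{c,t}(v)\ge\mathbf 1[\langle v,c\rangle\ge t]$ for all $v$, we obtain $\operatorname{def}_\gamma(R)\le E_1+E_2$. ∎

### B.2 Proof of Proposition 4

All our lower bounds for panels use a population split equally among a set $X$ of $2k$ types. Given a panel, let $w_x$ be $1/2$ minus the panel's total weight on type $x$. At least $k$ types are absent, so
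$$\sum_{x\in X}w_x=0,\qquad\|w\|_2\ge\sqrt k/2.\tag{1}$$

Take any $X\subseteq\{0,1\}^h$ of size $2k$. Give type $x$ the vector $x/\sqrt h$, and for $y\in\{0,1\}^h$ let $c_y=y/\sqrt h$. Pad these to unit length using two new coordinates, one for types and one for responses. Rewards are then $\langle x,y\rangle/h$.

By orthogonality of characters, some $y$ has $|\sum_xw_x(-1)^{\langle x,y\rangle}|\ge\|w\|_2$. Put $W_j=\sum_{x:\langle x,y\rangle\ge j}w_x$. Since $W_0=0$,
$$\sum_xw_x(-1)^{\langle x,y\rangle}=2\sum_{j=1}^h(-1)^jW_j .$$
Thus $|W_j|\ge\sqrt k/(4h)$ for some $j$.

If $W_j>0$, use $c_y$ with threshold $j/h$. Otherwise use $-c_y$ with threshold $-(j-1)/h$. Lowering the threshold by $\gamma<1/h$ admits no further type, so the deficit is at least $|W_j|$.

For the consequence, take $h=\lceil1/\gamma\rceil-1$ and $k=2^{h-1}$. Comparing the bounds gives $k^{g(\gamma)}\le\gamma^{-O(1)}$, while $\log k=\Theta(1/\gamma)$. ∎

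### B.3 Proof of Theorem 2

By the Golod–Shafarevich theorem, some real quadratic field has an infinite Hilbert 2-class field tower [25]. Its subfields show that there is a constant $\Delta\ge1$ with the following property: *for every power of two $N$, there is a totally real number field $K$ of degree $N$ and discriminant at most $\Delta^N$.*

Embed $K$ in $\mathbb R^N$ by its real embeddings $\sigma$. The ring of integers $\mathfrak o$ and the codifferent $\mathfrak o^*\supseteq\mathfrak o$ are dual lattices, with pairing $\operatorname{Tr}(xy)$. The codifferent is a fractional ideal of norm $1/\operatorname{disc}K$. Hence $\mathfrak o\,\mathfrak o^*\subseteq\mathfrak o^*$, and
$$\prod_\sigma|\sigma(z)|\ge\Delta^{-N}\qquad(0\ne z\in\mathfrak o^*).\tag{2}$$
In particular, a half-open axis-parallel cube of side $1/\Delta$ contains at most one point of $\mathfrak o^*$.

**Lemma 3.** Let $G=64\Delta$, and let $\Lambda$ be $\mathfrak o$ or $\mathfrak o^*$. Every $y\in\mathbb R^N$ is within $\ell_\infty$-distance $G$ of $\Lambda$.

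*Proof.* Let $F(x)=\prod_j(1-|x_j|/G)_+$. Its Fourier transform is $G^N\prod_j\operatorname{sinc}^2(G\xi_j)$, where $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. For $u\ne0$,
$$\operatorname{sinc}^2(Gu)\le|Gu|^{-1/2}\min\{1,|\Delta u|^{-3/2}\}.$$

For a nonzero $\xi$ in the dual lattice $\Lambda^*$, inequality (2) bounds the product of the first factors by $(\Delta/G)^{N/2}=8^{-N}$. To sum the products of the second factors, tile $\mathbb R^N$ by the grid of cubes of side $1/\Delta$. Each cube contains at most one lattice point, so this sum is at most $(2+2\sum_{j\ge1}j^{-3/2})^N<8^N$. Therefore
$$\sum_{\xi\in\Lambda^*\setminus\{0\}}\widehat F(\xi)<\widehat F(0).$$

The periodization of $F$ is continuous and has an absolutely convergent Fourier series. Poisson summation now gives $\sum_{x\in\Lambda}F(x-y)>0$, which proves the claim. ∎

**The construction.** Applying Lemma 3 to $-x/2$ shows that each coset $x+2\Lambda$ has a representative of sup norm at most $2G$. Let $\mathcal A$ and $\mathcal B$ be complete sets of such representatives for $\mathfrak o/2\mathfrak o$ and $\mathfrak o^*/2\mathfrak o^*$. Each has $2^N$ elements.

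Set
$$\gamma_0=(16G^2\Delta)^{-2},\qquad L=\big\lfloor\sqrt{\gamma_0/\gamma}\big\rfloor,\qquad H=4G^2L.$$
Then $L\ge1$ and $2H\Delta\le1/(2\sqrt\gamma)$. Let $N\ge1$ be the least power of two with $NL\ge\log_2(2k)$, and choose any $X\subseteq\mathcal A^L$ of size $2k$.

For $x\in X$ and $y\in\mathcal B^L$, define
$$z(x,y)=\sum_{j=1}^Lx_jy_j\ \in\ Z:=\{b\in\mathfrak o^*:\|b\|_\infty\le H\}.$$
Counting cubes gives $|Z|\le(2H\Delta+1)^N\le\gamma^{-N/2}$. Since $N\le1+2\log_2(2k)/L$,
$$|Z|\le\gamma^{-1/2}(2k)^{\log_2(1/\gamma)/L}\le\gamma^{-1/2}k^\delta\tag{3}$$
for a suitable absolute constant $C$ in the definition of $\delta$.

For $b\in Z$ and each embedding $\sigma$, put
$$x^\sigma=(\sigma x_1,\dots,\sigma x_L,\sqrt H),\qquad y^{\sigma,b}=(\sigma y_1,\dots,\sigma y_L,-\sigma(b)/\sqrt H).$$
Both have squared norm at most $2H$, and their inner product is $\sigma(z(x,y)-b)$. The vectors
$$
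v_x=\frac1{2H\sqrt N}\bigoplus_\sigma x^\sigma\otimes x^\sigma,\qquad
c_{y,b}=-\frac1{2H\sqrt N}\bigoplus_\sigma y^{\sigma,b}\otimes y^{\sigma,b}
$$
therefore have norm at most 1. Pad them to unit length as in Section B.2. Then
$$\langle v_x,c_{y,b}\rangle=-\frac1{4H^2N}\sum_\sigma\sigma\big(z(x,y)-b\big)^2 .$$

This reward is 0 if $z(x,y)=b$. Otherwise, (2) and the arithmetic–geometric mean inequality bound it by $-(2H\Delta)^{-2}\le-4\gamma$. Thresholds $0$ and $-\gamma$ thus select the same set of types, namely
$$X_{y,b}=\{x\in X:z(x,y)=b\}.$$

**These sets detect every imbalance.** Write $w(S)=\sum_{x\in S}w_x$. We claim that every $w\in\mathbb R^X$ with $w(X)=0$ satisfies
$$\max_{y,b}w(X_{y,b})\ge\frac{\|w\|_2}{2|Z|}.\tag{4}$$

Because the lattices are dual, the trace modulo 2 is a perfect pairing between $\mathfrak o/2\mathfrak o$ and $\mathfrak o^*/2\mathfrak o^*$. The functions $y\mapsto(-1)^{\operatorname{Tr}z(x,y)}$, for $x\in X$, are therefore orthonormal under the uniform distribution on $\mathcal B^L$. For some $y$,
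$$\|w\|_2\le\Big|\sum_xw_x(-1)^{\operatorname{Tr}z(x,y)}\Big|\le\sum_{b\in Z}|w(X_{y,b})| .$$
The numbers $w(X_{y,b})$ sum to zero over $b$, so the positive ones sum to at least $\|w\|_2/2$. This proves (4).

**Part (a).** Combining (1), (3) and (4) gives
$$\operatorname{def}_\gamma(R)\ge\frac{\sqrt k}{4|Z|}\ge\frac{\sqrt\gamma}4\,k^{1/2-\delta}.$$

**Part (b).** Use the construction with $k=6s+1$, and split $X$ into $k$ pairs. By the Gilbert–Varshamov bound, there is a binary code of length $k$, distance at least $k/4$, and size at least $2^{k/6}>2^s$. Each codeword chooses one type from every pair and so defines a population.

Two of these populations, $S$ and $S'$, have the same encoding. Apply (4) to $w=\mathbf 1_S-\mathbf 1_{S'}$, for which $\|w\|_2^2\ge k/2$. For some $(y,b)$, their shares of $X_{y,b}$ differ by at least $1/(|Z|\sqrt{8k})$.

The decoder's answer to $(c_{y,b},0)$ is within $\varepsilon$ of both shares. Hence $2\varepsilon\ge1/(|Z|\sqrt{8k})$. The claim follows from (3), because $k\le7s$ and $\delta$ is bounded by an absolute constant. ∎

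## C Proof Omitted from Section 4

With $c=(\psi(o)-\psi(o'))/2$, we have $\|c\|\le1$ and
$$P_i(o,o')=\tfrac12+\tfrac12\tanh(\lambda\langle v_i,c\rangle).$$

### C.1 Proof of Theorem 3(a)

For each pair of responses, Hoeffding's lemma and $q\ge k$ show that the error of the initial sample is $O(1)$-subgaussian. Suppose a polynomial $g$ of degree at most $k$ approximates $\tanh(\lambda u)$ within $\varepsilon$ on $[-1,1]$. Lemma 1 then gives
$$\mathbb E\operatorname{err}_\lambda(R)=O\big((1+\|g\|_*+\varepsilon\sqrt k)\sqrt{\log m}\big).\tag{5}$$
It remains to choose $g$. We may assume $k$ exceeds an absolute constant, since the error is always at most $k$.

**Case $\lambda<\pi/2$.** The Taylor series has radius of convergence $\pi/(2\lambda)>1$. Its truncation at degree $k$ has $\|g\|_*=O_\lambda(1)$ and $\varepsilon\sqrt k=O_\lambda(1)$.

**Case $\lambda=\pi/2$.** The function $\tanh(\pi u/2)-\frac4\pi\frac u{1+u^2}$ is analytic in $|u|<3$ and is handled as in the first case. For the other term, use
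$$\frac u{1+u^2}=\frac u2\sum_{j\ge0}\Big(\frac{1-u^2}2\Big)^j .$$
The $j$th term has degree $2j+1$, absolute coefficient sum $1/2$, and absolute value at most $2^{-j-1}$ on $[-1,1]$. Truncating at $j=\lceil\log_2k\rceil$ gives $\varepsilon=O(1/k)$ and $\|g\|_*=O(\log^2k)$.

**Case $\lambda>\pi/2$.** The function $\tanh(\lambda u)$ is analytic and bounded by 1 on the strip $|\operatorname{Im}u|\le\pi/(4\lambda)$. This strip contains the Bernstein ellipse with parameter $\varrho$, where
$$\ln\varrho=\operatorname{arsinh}\frac\pi{4\lambda}\ge\frac3{4\lambda}.$$
The Chebyshev truncation of degree $M$ therefore has error at most $2\varrho^{-M}/(\varrho-1)$ [26, Theorem 8.2].

Take $M=\lfloor(\ln k)/3\rfloor$. Then $\varepsilon=O(\lambda k^{-1/(4\lambda)})$, and Lemma 2 gives $\|g\|_*=O(\lambda k^{1/3})$. Since $1/(4\lambda)<1/6$, inequality (5) gives the stated bound. ∎

### C.2 Proof of Theorem 3(b)

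Put $\mu=\pi/(2\lambda)<1$. The function $\ln(\sin a+\cos a)-\mu a$ vanishes at 0 and has derivative $1-\mu>0$ there. So $\kappa=\kappa(\lambda)$ is positive. Evaluating at $a=\pi/4$ gives
$$\kappa\ge\frac12-\frac{\pi^2}{8\lambda\ln2}\ge\frac12-\frac{1.78}\lambda .$$

Fix a maximizer $a\in(0,\pi/4]$, and let $p=\sin a/(\sin a+\cos a)$. Implicit constants below may depend on $\lambda$.

For odd $d$, choose a positive odd $j$ with $|j-pd|\le1$, and put $B=\binom dj$. The number $B$ grows exponentially in $d$ and changes by a bounded factor when $d$ increases by 2. Choose the least odd $d$ with $B\ge8k$. Then $B=\Theta(k)$, $d=\Theta(\log k)$ and $2^d\ge k$.

**Step 1: A large Fourier coefficient.** On $\{\pm1\}^d$, let $F(x)=\tanh(\frac\lambda d\sum_ix_i)$ and $\chi_T(x)=\prod_{i\in T}x_i$. Write $\widehat F_j=\mathbb E[F\chi_T]$ for $|T|=j$. We use the identities
$$
\tanh u=\int_0^\infty\frac{\sin(u\xi)}{\sinh(\pi\xi/2)}\,d\xi,\qquad
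\mathbb E\Big[\sin\Big(s\sum_ix_i\Big)\chi_T(x)\Big]=(-1)^{(j-1)/2}\,U(s),
$$
where $U(s)=\sin^js\,\cos^{d-j}s$. Substituting $s=\lambda\xi/d$ gives
$$|\widehat F_j|=\frac d\lambda\,\Big|\int_0^\infty\frac{U(s)}{\sinh(\mu ds)}\,\mathrm ds\Big| .$$

Since $d-j$ is even and $d$ is odd, $U\ge0$ on $[0,\pi]$ and $U(s+\pi)=-U(s)$. Fold the integral onto $[0,\pi]$. The resulting series alternates with decreasing terms, so it is at least its first term minus its second. Using $\sinh(x+x')\ge e^{x'}\sinh x$ and $\sinh x\le e^x/2$ for $x,x'>0$, we obtain
$$|\widehat F_j|\ge\frac{2d}\lambda\,(1-e^{-\pi\mu d})\int_0^\pi U(s)\,e^{-\mu ds}\,\mathrm ds .$$

On $[a,a+1/d]$, the integrand is at least a constant times its value at $a$. Hence $|\widehat F_j|=\Omega(U(a)e^{-\mu da})$. By Stirling's formula,
$$B\,U(a)=(\sin a+\cos a)^d\binom djp^j(1-p)^{d-j}=\Omega\big((\sin a+\cos a)^d/\sqrt d\big).$$
Consequently,
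$$B|\widehat F_j|=\Omega(2^{\kappa d}/\sqrt d)=\Omega(k^\kappa/\sqrt{\log k}).\tag{6}$$

**Step 2: The population.** We use the following case of restricted invertibility [27]. Suppose $u_1,\dots,u_M\in\mathbb R^B$ satisfy $\sum_iu_iu_i^\top=I$. Then there is an index set $X$ of size $\lfloor B/4\rfloor$ such that $\|\sum_{i\in X}w_iu_i\|^2\ge\frac B{4M}\|w\|_2^2$ for all $w\in\mathbb R^X$.

Apply this to the $2^d$ vectors $2^{-d/2}(\chi_T(x))_{|T|=j}$, and keep $2k$ of the selected indices. This gives $X\subseteq\{\pm1\}^d$ with $|X|=2k$ and
$$\sum_{|T|=j}\Big(\sum_{x\in X}w_x\chi_T(x)\Big)^2\ge\frac B4\|w\|_2^2\qquad\text{for all }w\in\mathbb R^X.\tag{7}$$

Split the population equally among the vectors $x/\sqrt d$, $x\in X$. Let $\mathcal O$ contain a response $o_y$ with embedding $y/\sqrt d$ for every $y\in\{\pm1\}^d$. Thus $m=2^d=k^{O_\lambda(1)}$.

**Step 3: Every panel errs.** Given a panel, take $w$ as in (1). Its error on the pair $(o_y,o_{-y})$ is $\frac12|\sum_xw_xF(x\circ y)|$, where $\circ$ is the coordinatewise product. By Parseval's identity, (7) and (1),
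$$
\mathbb E_y\Big(\sum_xw_xF(x\circ y)\Big)^2\ge\widehat F_j^{\,2}\sum_{|T|=j}\Big(\sum_xw_x\chi_T(x)\Big)^2\ge\frac{\widehat F_j^{\,2}Bk}{16}.
$$
Since $k=\Theta(B)$, some pair has error $\Omega(B|\widehat F_j|)$. By (6), this is $\Omega(k^\kappa/\sqrt{\log k})$. ∎
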